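# A Shared-Multiplier Algorithm for Two-stage Stochastic Programming with an Optimal Number of Second-stage Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-stage stochastic program with fixed recourse, a dual multiplier computed for one scenario gives a valid cut for every other scenario. We determine how many second-stage solves this can save. Suppose that the second stage is a linear program with $m\ge2$ rows, the technology matrix is random, and the first stage has arbitrary dimension. The optimal number of solves for accuracy $\varepsilon$ is then
$$\Theta\big(\varepsilon^{-\min\{(m-1)/2,\;m/3,\;2\}}\big).$$
Thus sharing multipliers improves on the order of stochastic gradient descent exactly when $m\le5$. For $m=4,5$, the optimal method also improves on polyhedral approximation of the recourse function. We obtain the optimal exponents for strongly convex first-stage costs, for quadratic recourse, and for a deterministic technology matrix as well. The upper bounds use a table of multipliers, each accurate on its cell either in value or in norm. The lower bounds hold for all adaptive randomized methods, even those that know the scenario distribution.

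## 1 Introduction

We consider the two-stage stochastic program studied by Zhang and Sen [1],
$$\min_{x\in X\subseteq\mathbb R^{n_1}} f(x)=c(x)+\mathbb E\,[v(\xi(\omega)-C(\omega)x)].\tag{1}$$
Here $X$ is a polytope, $c$ is convex, and for $r\in\mathbb R^m$,
$$v(r)=\min\{\tfrac12y^TPy+d^Ty:\ Dy=r,\ y\ge0,\ y\in\mathbb R^{n_2}\}.$$
The recourse is *linear* if $P=0$ and *quadratic* if $P\succeq0$ is arbitrary. A *solve* at $r$ returns $v(r)$ and an optimal multiplier $\pi\in\partial v(r)$.

The stochastic conjugate subgradient (SCS) algorithm of [1] solves the second stage for each sampled scenario at each trial point, and its analysis counts scenarios and iterations. However, $D$, $d$ and $P$ are deterministic, so all these solves probe the same function $v$. This suggests a different question: **if scenarios are cheap and solves are expensive, how many solves does (1) require?**

Let $\mu\in[0,1]$ be the strong convexity modulus of $c$, with the data scaled as in §5. Put
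$$\Lambda=\min\{\varepsilon^{-2},(\mu\varepsilon)^{-1}\},\qquad 
s=\begin{cases}m-1&\text{for linear recourse},\\ m&\text{for quadratic recourse},\end{cases}$$
and assume $s\ge1$. Stochastic gradient descent (SGD) uses $O(\Lambda)$ solves. We show that the optimal number has order
$$K_R=\min\{\varepsilon^{-s/2},\ (\Lambda\varepsilon^{1-s})^{1/3},\ \Lambda\}\tag{2}$$
when $C$ is random, and order
$$K_F=\min\{\varepsilon^{-2s/(s+4)},\ (\Lambda\varepsilon^{1-s})^{2/(s+5)},\ \Lambda\}\tag{3}$$
when $C$ is fixed. Formula (2) is sharp up to constants, apart from one logarithm when $s=1$ and $\mu>0$. Formula (3) is sharp up to logarithms. Throughout, hidden constants depend only on $m$.

Section 2 discusses earlier work. Section 3 presents the algorithm, and §4 adapts it to the two kinds of recourse. Section 5 proves the upper and lower bounds, and §6 compares the resulting rates.

## 2 Connections with the literature

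Stochastic approximation solves (1) with $O(\Lambda)$ scenarios and one solve per scenario [2, 3]. Adaptive sample average approximation attains work of order $\varepsilon^{-2}$ [4], and sample bounds are known for L-shaped methods [5]. The usual statistical lower bounds arise from an unknown distribution. They do not show that each scenario must be solved.

Reuse of multipliers is the basis of stochastic decomposition (SD), due to Higle and Sen [6] and extended to quadratic programs by Liu and Sen [7]. SD takes the best stored multiplier for old scenarios, but still solves every new one. Inexact bundle methods also skip solves for similar scenarios [8]. We know of no sharp bound on what such devices can save. The computational hardness of problems with a small second stage is studied in [9], in a different model.

Alternatively, one can approximate $v$ uniformly. This takes $\Theta(\varepsilon^{-s/2})$ cuts in the worst case [10]. Together with SGD it gives $\min\{\varepsilon^{-s/2},\Lambda\}$, the best earlier bound we know that is independent of $n_1$ and $n_2$. Randomized integration of a convex function of $s$ variables has optimal error $K^{-1/2-2/s}$ after $K$ evaluations [11], which corresponds to the first entry of (3).

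Our geometric tools come from polytope approximation. The cells below are a functional form of Macbeath regions, and refining such regions level by level is an idea of Arya, da Fonseca and Mount [12]. Lemma 5 is a version of the volume-sensitive packing bound of Arya, Arya, da Fonseca and Mount [13]. We give a direct proof using their idea of measuring volume on the polar side. The correction step is a standard control variate with inverse-probability weighting.

What is new here is the table with two kinds of cells, the middle entries of (2) and (3) that it yields, and the matching lower bounds.

## 3 Shared-Multiplier Subgradient Algorithm

Write $B$ for the Euclidean unit ball. The method has three ingredients.

- **Multiplier table.** A $(\delta,\beta)$-*table* is a finite list of polytopes, called cells, whose union is $[-1,1]^m$. Each cell stores a cut $\ell(r)=v(r_0)+\langle\pi_0,r-r_0\rangle$ from one solve. There are two kinds of cells.
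  - On a *value cell*, $0\le v-\ell\le\delta$.
  - On a *slope cell*, $\|\pi-\pi_0\|\le\beta$ for all $\pi\in\partial v(r)$, at every point $r$ that lies in no value cell.

- **Cell shapes.** Section 4 reduces $v$ to convex functions $u:\mathbb R^s\to\mathbb R$, to be tabulated on $\Omega=[-1,1]^s$. Put $\phi=u+\frac12\|\cdot\|^2$ and
$$U(r,t)=\{z:\ \phi(r+z)+\phi(r-z)-2\phi(r)\le t\}.$$
Once $u(r)$ is known, two solves decide whether $z\in U(r,t)$. Our cells approximate these sets. Only thin cells, across which the multiplier may change quickly, are refined.

- **Randomized correction.** On a value cell, the stored multiplier is used as it is. On a slope cell, we solve with probability $\beta^2$ and reweight the error. This removes the bias while keeping the variance bounded.

**Algorithm 1: Table construction for $u$, with $\delta,\beta\in(0,1]$**

1. Set $t=1$. The only parent is $\Omega$. Its *shape* is a symmetric polytope between $B$ and $2B$.
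2. While some parent contains a point $r$ lying in no cell of level $t$:
   - Solve at $r$ and store the cut. Let $W_0$ be the shape of that parent.
   - Choose a symmetric set $Y$ of $O(1)$ points with $16W_0\subseteq Y+\frac1{32}W_0$. Compute $W=\operatorname{conv}(Y\cap U(r,t))$.
   - Create the level-$t$ cell $\Omega\cap(r+\frac13W)$, with center $r$ and shape $W$.
   - If $t\le\delta$, label it a value cell. Otherwise, if $W\supseteq(2t/\beta)B$, label it a slope cell.
3. If $t\le\delta$, return all labelled cells. Otherwise let the unlabelled cells of level $t$ be the parents, halve $t$, and go to step 2.

**Algorithm 2: Shared-Multiplier Subgradient (SMS) method**

1. Build a $(\delta,\beta)$-table and choose $x_1\in X$.
2. For $k=1,\dots,T$:
   - Draw a new scenario $(\xi_k,C_k)$ and put $r_k=\xi_k-C_kx_k$.
   - If $r_k$ lies in a value cell, let $\tilde\pi_k$ be its stored multiplier.
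   - Otherwise take the multiplier $\pi_0$ of a slope cell containing $r_k$. With probability $\beta^2$, solve at $r_k$ to obtain $\pi$, and set $\tilde\pi_k=\pi_0+(\pi-\pi_0)/\beta^2$. With the remaining probability, set $\tilde\pi_k=\pi_0$.
   - Put $g_k=\nabla c(x_k)-C_k^T\tilde\pi_k$ and $x_{k+1}=\operatorname{Proj}_X(x_k-\gamma_kg_k)$.
3. Return a weighted average $\hat x$ of $x_1,\dots,x_T$.

**Remark.** (i) The set $Y$ exists by the usual volume bound for nets in an $s$-dimensional normed space. (ii) Finding an uncovered point involves only known polytopes and costs no solves. (iii) The table does not depend on $X$, $c$ or the distribution. (iv) The steps and weights are given in the proof of Theorem 6.

## 4 SMS for Linear and Quadratic Recourse

For quadratic recourse, as in the SQQP model of [1], we apply Algorithm 1 to $u=v$, with $s=m$.

For linear recourse, as in the SQLP model, duality gives
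$$v(r)=\max_{\pi\in\Pi}\langle\pi,r\rangle,\qquad\Pi=\{\pi:D^T\pi\le d\}.$$
This function is positively homogeneous, which removes one dimension.

**Lemma 1.** *For linear recourse, $(\delta,\beta/\sqrt m)$-tables for the restrictions of $v$ to the $2m$ facet hyperplanes of $[-1,1]^m$ give a $(\delta,\beta)$-table for $v$, with no further solves.*

*Proof.* Replace each cell by its convex hull with the origin, keeping the cut $\langle\pi_0,\cdot\rangle$. Add $\{0\}$ as a value cell. Value cells remain valid by homogeneity.

Consider a slope cell with center $z_0$ for, say, $u(z)=v(z,1)$. Let $z$ lie in the cell, let $\pi=(g,\alpha)\in\partial v(z,1)$, and write $\pi_0=(g_0,\alpha_0)$. Then $g\in\partial u(z)$, so $\|g-g_0\|\le\beta/\sqrt m$. Optimality of the two multipliers gives
$$\langle\pi-\pi_0,(z,1)\rangle\ge0\ge\langle\pi-\pi_0,(z_0,1)\rangle.$$
Hence $|\alpha-\alpha_0|\le\sqrt{m-1}\,\|g-g_0\|$, and so $\|\pi-\pi_0\|\le\beta$. Finally, $\partial v$ is constant on open rays from the origin. ∎

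## 5 Convergence Properties

We use the following assumptions. Their numerical constants fix the scale.

- **A1.** $X$ has diameter at most $2$. The function $c$ is differentiable and $\mu$-strongly convex, with $0\le\mu\le1$ and $\|\nabla c\|\le2$ on $X$.
- **A2.** Almost surely, $\|C\|\le1$ in operator norm, and $\xi-Cx\in[-1,1]^m$ for all $x\in X$.
- **A3.** $v$ is finite on $\mathbb R^m$, and its subgradients on $[-2,2]^m$ have norm at most $1$.

A *method* is given $X$, $c$, $\mu$ and the law of $(\xi,C)$. It may randomize and compute freely. It learns about the second stage only through solves, at adaptively chosen points of $\mathbb R^m$. It has *accuracy $\varepsilon$* if its output $\hat x\in X$ satisfies $\mathbb Ef(\hat x)-f^*\le\varepsilon$ on every instance, however the solver chooses among optimal multipliers. There is no restriction on $n_1$ or $n_2$. We take $\varepsilon$ below a constant depending only on $m$.

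### 5.1 Table Complexity Analysis

Define
$$N(\delta,\beta)=\frac{\delta^{-(s-1)/2}}{\max\{\beta,\sqrt\delta\}}.$$

**Theorem 2.** *For $\delta,\beta\in(0,1]$ and $s\ge2$, a $(\delta,\beta)$-table can be built with $O(N(\delta,\beta))$ solves. For $s=1$, the same holds with an extra factor $\log(2+\beta^2/\delta)$.*

By §4, it suffices to treat a convex $u:\mathbb R^s\to\mathbb R$ that is $1$-Lipschitz on $[-2,2]^s$. We use the following notation and facts.

- $U^\circ$ denotes the polar of a convex body $U$.
- Each $U(r,t)$ is a symmetric convex body contained in $\sqrt t\,B$. By convexity, $U(r,\lambda t)\subseteq\lambda U(r,t)$ for $\lambda\ge1$.
- For a chosen $p\in\partial\phi(r)$, let $\phi_r(z)=\phi(r+z)-\phi(r)-\langle p,z\rangle$. Then $\phi_r\ge0$ everywhere, and $\phi_r\le t$ on $U(r,t)$.
- The $t$-subdifferential is $\partial_t\phi(r)=\{q:G_r(q)\le t\}$, where $G_r(q)=\phi(r)+\phi^*(q)-\langle r,q\rangle\ge0$. It is compact and convex, and [14, Chapter XI]
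$$\max_{q\in\partial_t\phi(r)}\langle q,z\rangle=\inf_{\lambda>0}\frac{\phi(r+\lambda z)-\phi(r)+t}{\lambda}.\tag{4}$$

**Lemma 3.** *If $r'\in r+\frac13U(r,t)$, then $\frac18U(r,t)\subseteq U(r',t/2)\subseteq8U(r,t)$.*

*Proof.* The second difference of $\phi$ at $r+w$ along $z$ equals $\phi_r(w+z)+\phi_r(w-z)-2\phi_r(w)$. Therefore
$$w\pm z\in U(r,t)\quad\Longrightarrow\quad z\in U(r+w,2t).\tag{5}$$
Take $w=r'-r$. Then (5) gives $\frac12U(r,t)\subseteq U(r',2t)\subseteq4U(r',t/2)$, which is the first inclusion.

Taking $z=2w$ in (5) shows that $w\in\frac12U(r',2t)$. Now apply (5) at $r'$, at level $2t$, with displacement $-w$. This gives $\frac12U(r',2t)\subseteq U(r,4t)\subseteq4U(r,t)$, which implies the second inclusion. ∎

**Lemma 4.** *For $t>0$, the sets $S=\partial_t\phi(r)$ and $U=U(r,t)$ satisfy $tU^\circ\subseteq S-S\subseteq3tU^\circ$.*

*Proof.* Let $z$ be a boundary point of $U$, so that $\phi_r(z)+\phi_r(-z)=t$. The support function of $U^\circ$ at $z$ is $1$. By (4), that of $S-S$ is
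$$\inf_{\lambda>0}\frac{\phi_r(\lambda z)+t}{\lambda}+\inf_{\lambda>0}\frac{\phi_r(-\lambda z)+t}{\lambda}.$$
Taking $\lambda=1$ bounds this by $3t$. The first quotient is at least $t\ge\phi_r(z)$ when $\lambda\le1$. It is at least $\phi_r(z)$ when $\lambda\ge1$, by convexity. Likewise the second quotient is at least $\phi_r(-z)$. So the sum is at least $t$. ∎

The next lemma shows that there can be only few thin cells.

**Lemma 5.** *Let $0<t\le1$, $r_1,\dots,r_J\in\Omega$ and $U_i=U(r_i,t)$. Suppose that $r_j-r_i\notin\frac16U_i$ whenever $i<j$, and that no $U_i$ contains $aB$. Then $J=O(a\,t^{-(s+1)/2})$.*

*Proof.* Let $S_i=\partial_t\phi(r_i)$, with centroid $p_i$. Minkowski's centroid inequality [15] states that $-(S_i-p_i)\subseteq s(S_i-p_i)$. Hence $S_i-S_i\subseteq(s+1)(S_i-p_i)$. By Lemma 4,
$$p_i+2V_i\subseteq S_i,\qquad\text{where } V_i=\frac{t}{2(s+1)}U_i^\circ.$$
We show that the sets $p_i+V_i$ are large and have bounded overlap.

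The body $U_i^\circ$ contains $t^{-1/2}B$ and a vector of length greater than $1/a$. It therefore contains a cone of volume at least a constant times $t^{-(s-1)/2}/a$. So $\operatorname{vol}V_i$ is at least a constant times $t^{(s+1)/2}/a$. On the other hand, (4) with $\lambda=1$ gives $S_i\subseteq(\sqrt s+3)B$.

Suppose that $q\in(p_i+V_i)\cap(p_j+V_j)$, and write $G_i=G_{r_i}$. For $w\in V_i$ we have $G_i(q\pm w)\in[0,t]$. The function $G_j-G_i$ is affine with gradient $r_i-r_j$. Hence
$$G_j(q+w)+G_j(q-w)=G_i(q+w)+G_i(q-w)+2G_j(q)-2G_i(q)\le4t,$$
and so $G_j(q\pm w)\in[0,4t]$. This has two consequences.

First, comparing the values of $G_j-G_i$ at $q\pm w$ gives $2|\langle r_i-r_j,w\rangle|\le5t$ for all $w\in V_i$. Thus
$$r_j-r_i\in5(s+1)U_i.$$
Second, $q\pm w\in\partial_{4t}\phi(r_j)$. Lemma 4 gives $2V_i\subseteq12t\,U(r_j,4t)^\circ\subseteq12t\,U_j^\circ$. Taking polars, $U_j\subseteq12(s+1)U_i$. The same holds with $i$ and $j$ exchanged.

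Now fix $q$ and one index $i$ with $q\in p_i+V_i$. Consider all centers $r_j$ with $q\in p_j+V_j$, in the norm whose unit ball is $U_i$. They lie within distance $5(s+1)$ of $r_i$. By hypothesis and the second consequence, their mutual distances exceed $1/(72(s+1))$. So there are $O(1)$ of them. It follows that $\sum_i\operatorname{vol}V_i=O(1)$, which proves the lemma. ∎

*Proof (Theorem 2).* We check the shapes, then the labels, and then count the cells.

*Shapes.* We claim that each cell satisfies
$$\tfrac12U\subseteq W\subseteq U,\qquad U=U(r,t).\tag{6}$$
Its parent's shape satisfies $\frac18W_0\subseteq U\subseteq16W_0$. For $t=1$, this follows from $\frac14B\subseteq U\subseteq B$. For $t<1$, it follows from Lemma 3 and (6) for the parent.

Every point of $\frac34U$ can therefore be written as $y+w$, with $y\in Y$ and $w\in\frac1{32}W_0\subseteq\frac14U$. Then $y\in U$, so $\frac34U\subseteq W+\frac14U$. Comparing support functions proves (6).

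*Labels.* Let $g_0\in\partial u(r)$ be the stored slope, and put $e(z)=u(r+z)-u(r)-\langle g_0,z\rangle$. Then $0\le e\le t$ on $W$, so value cells are valid. In a slope cell, each $z\in\frac13W$ satisfies $z+(t/\beta)B\subseteq W$. Every subgradient of $e$ at $z$ thus has norm at most $\beta$, so slope cells are valid. All cells of the last level are labelled, so the labelled cells cover $\Omega$.

*Count.* List the centers of level $t$ in order of creation. By (6), they satisfy the separation hypothesis of Lemma 5.

If $t<1$, the parent was unlabelled, so $W_0$ does not contain $(4t/\beta)B$. Hence $U$ does not contain $(64t/\beta)B$. This is also true for $t=1$. Moreover, $U$ never contains $2\sqrt t\,B$. Lemma 5 now shows that level $t$ ends after $O(N(t,\beta))$ cells. Each costs $O(1)$ solves.

Finally, sum over the dyadic levels $t>\delta/2$. For $s\ge2$, the terms grow at least geometrically as $t$ decreases. For $s=1$, they grow geometrically until $t$ reaches $\beta^2$, and are constant afterwards. ∎

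### 5.2 Convergence Rate

The upper and lower bounds use the same parameters:
$$\beta=\sqrt{K/\Lambda},\qquad
(K,\delta)=\begin{cases}(K_R,\ \varepsilon)&\text{for random }C,\\ (K_F,\ \varepsilon\sqrt{K_F})&\text{for fixed }C.\end{cases}\tag{7}$$
Since $1\le K\le\Lambda\le\varepsilon^{-2}$, both $\delta$ and $\beta$ lie in $(0,1]$. Let $K_1,K_2$ be the first two entries of the minimum defining $K$. Substitution gives
$$N(\delta,\beta)=K\min\{(K_1/K)^p,\ (K_2/K)^q\},$$
with $(p,q)=(1,\frac32)$ in the first case and $(p,q)=(\frac{s+4}4,\frac{s+5}4)$ in the second. Consequently,
$$N(\delta,\beta)\ge K,\quad\text{with equality if }K<\Lambda.\tag{8}$$

**Theorem 6.** *Under A1–A3, accuracy $\varepsilon$ is attained with $O(\Lambda)$ sampled scenarios and an expected number $O(K_R)$ of solves. If $s=1$ and $\mu>0$, the bound on solves has an extra factor $\log(1/\varepsilon)$.*

*Proof.* Suppose that $K_R<\Lambda$. Run Algorithm 2 with an $(\varepsilon/2,\beta)$-table and $T=\lceil192\Lambda\rceil$. Theorem 2 and (8) bound the cost of the table. When $s=1$ and $\mu=0$, we have $\beta^2=\varepsilon^{3/2}$, so no logarithm arises. The iterations use at most $\beta^2T=O(K_R)$ solves in expectation.

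Condition on $x_k$ and the new scenario. In a value cell, $\tilde\pi_k$ is an $\varepsilon/2$-subgradient of $v$ at $r_k$, of norm at most $1$. In a slope cell, its mean is a subgradient $\pi$, and its second moment is
$$\|\pi\|^2+(\beta^{-2}-1)\|\pi-\pi_0\|^2\le2.$$
Thus $\mathbb E\|g_k\|^2\le(2+\sqrt2)^2\le12$. For a minimizer $x^*$,
$$f^*\ge f(x_k)+\langle\mathbb E[g_k\mid x_k],x^*-x_k\rangle+\tfrac\mu2\|x^*-x_k\|^2-\tfrac\varepsilon2.$$
Put $a_k=\mathbb E\|x_k-x^*\|^2\le4$. Since projection is nonexpansive,
$$\mathbb Ef(x_k)-f^*\le\frac{a_k-a_{k+1}}{2\gamma_k}-\frac\mu2a_k+6\gamma_k+\frac\varepsilon2.\tag{9}$$

*Case 1: $\mu\le\varepsilon$.* Take $\gamma_k=\varepsilon/24$ and equal weights. Averaging (9) bounds the error by $48/(\varepsilon T)+3\varepsilon/4\le\varepsilon$.

*Case 2: $\mu>\varepsilon$.* As in [3], take $\gamma_k=2/(\mu(k+1))$ and weights proportional to $k$. After multiplication by $k$, the distance terms in (9) become $\frac\mu4[k(k-1)a_k-k(k+1)a_{k+1}]$, which telescope. The error is at most $24/(\mu(T+1))+\varepsilon/2\le\varepsilon$.

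If $K_R=\Lambda$, omit the table and solve at every iteration. The same estimates apply. ∎

**Theorem 7.** *If, in addition, $C$ is deterministic, accuracy $\varepsilon$ is attained with $O(K_F\log^{m+2}(1/\varepsilon))$ solves.*

*Proof.* It suffices to reach accuracy $O(\varepsilon)$, since rescaling $\varepsilon$ by a constant changes $K_F$ by at most a constant factor. If $K=K_F$ equals $\Lambda$, use SGD. Otherwise build the table with parameters (7). By (8), this costs $O(K\log(1/\varepsilon))$ solves.

*Step 1: estimating differences.* For $r,r'\in[-1,1]^m$, the table determines a number $\Delta(r,r')$ with
$$|v(r')-v(r)-\Delta(r,r')|\le\delta+\beta\|r'-r\|.$$
To obtain it, take the first and last points of the segment $[r,r']$ that lie in value cells, if there are any. Their cuts give the change in $v$ between these points to within $\delta$. On the rest of the segment, integrate the multipliers stored in the slope cells.

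Now put $r=\xi-Cx$ and $r'=\xi-Cx'$. Computing $\mathbb E\Delta(r,r')$ needs no solves. Estimate the mean of $v(r')-v(r)-\Delta(r,r')$ from $\lceil2K\log(2/\varepsilon^2)\rceil$ new scenarios, with two solves each. By Hoeffding's inequality, with probability at least $1-\varepsilon^2$ we obtain $f(x')-f(x)$ to within
$$\frac{\delta+\beta\|x'-x\|}{\sqrt K}=\varepsilon\Big(1+\frac{\|x'-x\|}{\rho}\Big),\qquad\rho=\varepsilon\sqrt\Lambda.\tag{10}$$

*Step 2: searching with inexact values.* Let $F$ be convex on a compact interval, with oscillation at most $6$ and minimum $F^*$. Suppose its values are observed to within $\eta\ge\varepsilon$. Evaluate the two trisection points and discard the outer third next to the larger observation. By convexity, the value at any discarded point is at least the value at that trisection point minus $2\eta$.

Consider the original interval shrunk by the factor $\varepsilon$ toward a minimizer. On it, $F\le F^*+6\varepsilon$. After $O(\log(1/\varepsilon))$ rounds, one of its points has been discarded. The smallest observation is then within $3\eta+6\varepsilon\le9\eta$ of $F^*$. If the interval is a single point, one evaluation suffices.

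Partial minimization preserves convexity and the oscillation bound. We may therefore nest this search over the coordinates of a compact convex subset of $\mathbb R^m$. After $O(\log^m(1/\varepsilon))$ evaluations, the point with the smallest observation is $A\eta$-optimal, where $A=9^m+1$.

*Step 3: localization.* Suppose that $x_0\in X$ and $\|x_0-x^*\|\le R$, with $\rho\le R\le2$. Initially $R=2$. Put $X'=X\cap(x_0+RB)$ and
$$F(z)=\min\{f(x)-f(x_0):\ x\in X',\ Cx=z\},\qquad z\in CX'.$$
This function is convex. Its oscillation is at most $6$, because $f$ is $3$-Lipschitz. Since $C$ is fixed, the minimizing $x$ is found by minimizing $c$ alone, with no solves. By (10), Step 2 applies with $\eta=2\varepsilon R/\rho$. It returns $x$ with
$$f(x)-f^*\le2A\varepsilon R/\rho.$$
If $R<16A\rho$, this is $O(\varepsilon)$ and we stop. Otherwise $\rho<1$, so $\rho^2=\varepsilon/\mu$. Strong convexity then gives $\|x-x^*\|^2\le4A\rho R\le R^2/4$, and we repeat from $x$ with radius $R/2$.

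Since $\rho\ge\sqrt\varepsilon$, there are $O(\log^{m+1}(1/\varepsilon))$ evaluations in total. The probability that any of them violates (10) is $O(\varepsilon)$. In that event the error is still at most $6$. ∎

### 5.3 Optimality of the Rates

**Theorem 8.** *For either kind of recourse and every $\mu\in[0,1]$, a method with accuracy $\varepsilon$ needs an expected number $\Omega(K_R)$ of solves on some instance satisfying A1–A3. On instances with deterministic $C$, it needs $\Omega(K_F)$ solves, even when $n_1=1$.*

The proof hides many independent signs in one recourse function, so that a solve reveals at most one of them.

**Lemma 9.** *There is $\kappa\in(0,1]$, depending only on $m$, with the following property. Let $\delta,\beta\in(0,1]$, $\beta_1=\max\{\beta,\sqrt\delta\}$, $M\le\lceil N(\delta,\beta)\rceil$ and $\zeta>0$. For either kind of recourse, there are points $r^1,\dots,r^M\in[-1,1]^m$ with $r^i_1\in[0,\frac12]$, and recourse functions $v_\theta$, $\theta\in\{\pm1\}^M$, satisfying A3, such that:*

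*(a) For $|t|\le\delta/(32\beta_1)$, the value $v_\theta(r^i+te_1)$ is within $\zeta$ of*
$$\mathrm{const}_i+\kappa\big(2r^i_1+\theta_i\beta_1/4\big)t.$$

*(b) For a suitable solver, the answer at any right-hand side depends on at most one sign $\theta_i$. The right-hand side determines which one.*

*Proof.* Put $\beta_k=\sqrt\delta$ for $2\le k\le s$. Consider the grid in $[0,\frac12]^s$ whose $k$th coordinates are $j\beta_k/2$, for $0\le j\le\lfloor1/\beta_k\rfloor$. It has at least $\prod_k\beta_k^{-1}=N(\delta,\beta)$ points. Choose distinct grid points $z^1,\dots,z^M$.

Let $\psi_k$ be the piecewise linear interpolant of $t^2$ at the nodes $j\beta_k/2$, for $-1\le j\le\lfloor1/\beta_k\rfloor+1$, with its end pieces extended. Put
$$u_0(z)=\sum_k\psi_k(z_k),\qquad T_i(z)=\|z^i\|^2+2\langle z^i,z-z^i\rangle.$$
The slopes of $\psi_k$ on the two sides of $z^i_k$ are $2z^i_k\pm\beta_k/2$. Hence
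$$u_0(z)\ge T_i(z)+\tfrac12\sum_k\beta_k|z_k-z^i_k|,\tag{11}$$
with equality when $|z_k-z^i_k|\le\beta_k/2$ for all $k$. Define
$$\ell_i(z)=T_i(z)+\frac\delta{32}+\frac{\theta_i\beta_1}{4}(z_1-z^i_1),\qquad u_\theta=\max\{u_0,\ell_1,\dots,\ell_M\}.$$
By (11), the inequality $\ell_i(z)\ge u_0(z)$ forces $\sum_k\beta_k|z_k-z^i_k|\le\delta/8$. Since $\delta\le\beta_k^2$, the point $z$ then lies in the box
$$I_i=\{z:\ |z_k-z^i_k|\le\beta_k/8\ \text{ for all }k\}.$$
These boxes are compact and pairwise disjoint.

For $|t|\le\delta/(32\beta_1)$, the point $z^i+te_1$ lies in $I_i$. At this point $u_0-T_i\le\delta/64$, while $\ell_i-T_i\ge3\delta/128$. Therefore
$$u_\theta(z^i+te_1)=\ell_i(z^i+te_1).\tag{12}$$

*Linear recourse ($m=s+1$).* Write each piece of $u_0$, and each $\ell_i$, as $\langle g,z\rangle+\alpha$. The vectors $(g,\alpha)$ have norm at most $1/\kappa$, for a constant $\kappa\in(0,1]$ depending only on $s$. Let $\Pi_\theta$ be $\kappa$ times their convex hull, and represent it as $\{\pi:D^T\pi\le d\}$.

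By duality, the recourse function with data $(D,d)$ is the support function $\sigma_\theta$ of $\Pi_\theta$. It satisfies A3, and $\sigma_\theta(z,1)=\kappa u_\theta(z)$. With $r^i=(z^i,1)$, equation (12) gives (a) with no error.

Let the solver break ties in a fixed order that starts with the pieces of $u_0$. At $(z,\tau)$ with $\tau>0$, the sign $\theta_i$ matters only if $z/\tau\in I_i$. For $\tau\le0$, note that $\ell_i-\delta/32$ supports $u_0$ at $z^i$. So the vector of $\ell_i$ is a convex combination of vectors of $u_0$, plus $(0,\delta/32)$. It cannot increase the maximum, and no sign matters. This proves (b).

*Quadratic recourse ($m=s$).* Take the linear program just constructed. Let $D'$ consist of its first $s$ rows, and let $w^T$ be its last row. For $H>1$, put
$$\begin{aligned}v_\theta(z)&=\min\{d^Ty+\tfrac H2(w^Ty-1)^2:\ D'y=z,\ y\ge0\}\\&=\min_\tau\{\sigma_\theta(z,\tau)+\tfrac H2(\tau-1)^2\}.\end{aligned}$$
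Up to the additive constant $H/2$, this is a quadratic recourse function with $P=Hww^T$. It is $1$-Lipschitz. The minimizing $\tau$ satisfies $|\tau-1|\le1/H$, and $|v_\theta-\kappa u_\theta|\le1/(2H)$. This gives (a), with $r^i=z^i$, for large $H$.

For large $H$, every segment $\{z/\tau:|\tau-1|\le1/H\}$ meets at most one box $I_i$. By compactness, the segments of nearby points meet no other box. So $v_\theta$ depends on at most one sign in a neighborhood of $z$. The solver that returns the multiplier of least norm satisfies (b). ∎

*Proof (Theorem 8).* Use the parameters (7), and let $M=\lceil K\rceil\le2K$. By (8), Lemma 9 applies. We suppress $\zeta$, which changes the errors below by at most $2\zeta$ and can be arbitrarily small.

Draw $\theta$ uniformly. With each solve, reveal the sign on which its answer may depend. Given everything the method has seen, the unrevealed signs remain independent and uniform. Put
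$$a=\frac{\kappa\delta}{32\beta_1},\qquad\Gamma=\frac{\kappa\beta_1a}{4}=\frac{\kappa^2\delta}{128}.$$

*Case 1: random $C$.* Let $X=[-a,a]^M$. Scenario $i$ has probability $1/M$ and right-hand side $r^i+x_ie_1$. Take
$$c(x)=\frac\mu2\|x\|^2-\frac{2\kappa}M\sum_ir^i_1x_i.$$
Since $\delta=\varepsilon$ and $\beta_1^2\ge K/\Lambda$, we have $Ma^2\le\kappa^2\Lambda\varepsilon^2/512$. Hence $Ma^2\le1$, so A1 and A2 hold, and also $\mu Ma^2\le\Gamma$. Up to a constant,
$$f(x)=\sum_{i=1}^M\Big(\frac\mu2x_i^2+\frac\Gamma M\,\theta_i\frac{x_i}a\Big).$$
Each summand has minimum at most $-\Gamma/(2M)$. If $\theta_i$ is unrevealed, the conditional mean of that summand at the output is nonnegative. A method averaging at most $M/2$ solves therefore has mean error at least $\Gamma/4=\kappa^2\varepsilon/512$.

*Case 2: fixed $C$.* Let $X=[-a,a]$. Scenario $i$ has probability $1/M$ and right-hand side $r^i+xe_1$. Take $c(x)=\frac\mu2x^2-\frac{2\kappa x}M\sum_ir^i_1$. Again A1 and A2 hold. Up to a constant,
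$$f(x)=\frac\mu2x^2+\frac{\Gamma\,\Sigma}{M}\,\frac xa,\qquad\Sigma=\sum_i\theta_i.$$
Now $\delta=\varepsilon\sqrt K$, so
$$\mu a^2\le\frac{\kappa^2\varepsilon}{1024},\qquad\frac\Gamma{\sqrt M}\ge\frac{\kappa^2\varepsilon}{128\sqrt2}.$$
Suppose that the method averages at most $M/12$ solves. The sum $\Sigma'$ of the revealed signs is a stopped simple random walk, so $\mathbb E(\Sigma')^2\le M/12$. On the other hand, $\mathbb E\Sigma^2=M$ and $\mathbb E\Sigma^4\le3M^2$ give $\mathbb E|\Sigma|\ge\sqrt{M/3}$, by Hölder's inequality.

The conditional mean of $f(\hat x)$ is at least $-\Gamma|\Sigma'|/M$, while $f^*\le\mu a^2/2-\Gamma|\Sigma|/M$. The mean error is thus at least
$$\frac\Gamma M\Big(\sqrt{M/3}-\sqrt{M/12}\Big)-\frac{\mu a^2}2\ \ge\ \frac{\kappa^2\varepsilon}{1000}.$$

In both cases, accuracy $\kappa^2\varepsilon/2000$ requires at least $K/12$ expected solves for some $\theta$. Rescaling $\varepsilon$ by a constant changes $K_R$ and $K_F$ by at most constant factors, which completes the proof. ∎

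## 6 Comparison of the Rates

The table lists the optimal exponent of $1/\varepsilon$ in the number of solves, for linear recourse with $m$ rows. For quadratic recourse with $m$ rows, read column $m+1$.

| Matrix $C$ | First stage | $m=2$ | $3$ | $4$ | $5$ | $6$ | $7$ | SGD |
|---|---|---|---|---|---|---|---|---|
| random | $\mu=0$ | 1/2 | 1 | 4/3 | 5/3 | 2 | 2 | 2 |
| random | $\mu=1$ | 1/3 | 2/3 | 1 | 1 | 1 | 1 | 1 |
| fixed | $\mu=0$ | 2/5 | 2/3 | 6/7 | 1 | 10/9 | 6/5 | 2 |
| fixed | $\mu=1$ | 1/3 | 4/7 | 3/4 | 8/9 | 1 | 1 | 1 |

**Remarks.**

(i) The second row is the SQLP model of [1]. With three second-stage rows, SMS uses $O(\varepsilon^{-2/3})$ solves, whereas SGD and uniform approximation both use order $\varepsilon^{-1}$. From four rows on, no method improves on the order of SGD.

(ii) Theorem 8 covers SCS, SD, L-shaped and bundle methods whenever they access the second stage through values and multipliers. It does not cover methods that inspect $(D,d,P)$ directly.

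(iii) In the hard instances, $n_2$ grows as $\varepsilon$ decreases, and so does $n_1$ when $C$ is random. Their feasible sets are boxes, which are isometric to sets of the form $\{x:Ax=b,\ x\ge0\}$. The hard quadratic instances have singular $P$, so for strictly positive definite $P$ we claim only the upper bounds.

(iv) The constants in our upper bounds grow rapidly with $m$. The results concern the dependence on $\varepsilon$, and we report no experiments.

## 7 Conclusion

Fixed recourse lets all scenarios share their multipliers, and (2) and (3) give the worst-case value of doing so. The optimal methods approximate the recourse function finely only where its multiplier changes quickly, and correct the remaining error by occasional solves. The gain ends at a small number of rows in three of the four regimes. For linear recourse with a random technology matrix, it ends at six rows, or at four when the first stage is strongly convex. It remains open how the rates change when the scenarios have a bounded density, and how they depend on $n_1$ and $n_2$ when these dimensions are restricted.
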